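# EXACT SAMPLING BY OBSERVATIONS WITH ADMIXTURE

Claude

*Autonomous unpublished manuscript*

Observations are drawn from a mixture of a known density and an unknown symmetric one, whose center and weight are also unknown. The parameter ranges over a known compact class. On this class the model is identifiable and nondegenerate, the log-densities have bounded derivatives of orders $2,\dots,s$, the tails are exponentially bounded, and the admixture satisfies a tail condition that makes it negligible on at least one side. We show that the observations can be turned into a sequence that is exactly i.i.d. with the unknown centered density. At inner points of the class, every such procedure needs an infinite expected number of observations for its first output. The best uniform tail bound for this number is $n^{-s/(2s+1)}$, up to logarithms. Nevertheless, for $s\ge3$, the outputs can be produced almost surely at a linear rate. At inner points, the optimal rate is the smallest ratio of two Kullback–Leibler divergences.

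2020 *Mathematics Subject Classification.* Primary 62G07; Secondary 62B15, 62L10, 65C10.

*Key words and phrases.* Mixture, symmetric density, exact simulation, Bernoulli factory, comparison of experiments.

## 1. Introduction

Let $\xi_1,\xi_2,\dots$ be independent observations with density

$$\psi(x)=pf(x-a)+(1-p)f_0(x). \tag{1}$$

The admixture density $f_0$ is given. The center $a$, the weight $p$ and the even density $f$ of the primary component are unknown.

The model goes back to [2]. For twice differentiable components, Sugakova [1] proved that a kernel estimate of $f$ and its symmetrization are asymptotically normal with rate $N^{-2/5}$, as they would be for a pure sample. Efficient estimation of $(a,p)$ is treated in [3], and further work is surveyed in [4]. In this literature, procedures for pure samples are rebuilt one at a time.

We ask whether the admixture can be removed from the data themselves. If an exact i.i.d. sample from $f$ can be made from the $\xi_j$, then every estimate, test and confidence band for pure samples applies to it, with its finite-sample distribution unchanged. Under assumptions (i)–(iii) of Section 3, we prove that this can be done and determine its cost in two senses: the tail exponent of the waiting time and, given three derivatives, the long-run yield per observation.

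The closest earlier work concerns Bernoulli factories, which turn coins or dice with unknown probabilities into other coins or dice [5–8]. There the target depends on finitely many unknown parameters. Analytic transformations of a coin admit exponentially decaying waiting times [6], and lower bounds on the mean waiting time follow from information inequalities [9]. Theorem 3.2 shows that an unknown density behaves differently: the mean is infinite even when $a$ and $p$ are known, so that $f$ is an affine function of $\psi$. Ratios of divergences appear as conversion rates for experiments with two parameter values in [10]. Approximate correction and enlargement of samples are studied in [11, 12].

Several of our tools are borrowed. Lemma 4.4 extends the doubling construction of [6, Proposition 10], in the reverse martingale form of [7], and its use for a remainder follows the idea of [5]. Localization by a pilot estimate and Poissonization come from the theory of asymptotic equivalence [13, 14]. We also use the classical comparison of normal shifts [15] and the convolution property of lattice Gaussians [16]. These approximation methods leave a small error. The main step here is to make the error one-sided simultaneously over an infinite-dimensional class, so that it can be corrected exactly.

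## 2. Statement of the Problem

Let $\Theta$ be a known set of triples $\theta=(a,p,f)$. A second element is written $\tilde\theta=(\tilde a,\tilde p,\tilde f)$, with mixture density $\tilde\psi$. Let $\mathcal F_n$ be generated by $\xi_1,\dots,\xi_n$ and an independent auxiliary randomization.

A *purifier* consists of stopping times $T_1\le T_2\le\dots$ and $\mathcal F_{T_m}$-measurable variables $\eta_m$ such that, for every $\theta\in\Theta$, all $T_m$ are finite a.s. and

$$\eta_1,\eta_2,\dots\ \text{ are i.i.d. with density } f.$$

The rule may depend on $f_0$ and $\Theta$, but not on $\theta$. The outputs need not be independent of the times $T_m$. We count observations only, not arithmetic operations.

Put

$$g(x)=\psi(a+x),\qquad g_0(x)=f_0(a+x),\qquad w(x)=pf(x)/g(x).$$

If $\theta$ were known, one could keep $\xi_j-a$ with probability $w(\xi_j-a)$. Substituting estimates into this rule destroys exactness.

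Let $D(\cdot\|\cdot)$ be the Kullback–Leibler divergence, and define

$$\kappa(\theta)=\inf_{\tilde\theta\in\Theta:\ \tilde f\ne f}\ \frac{D(\psi\|\tilde\psi)}{D(f\|\tilde f)}. \tag{2}$$

## 3. Main results

The letters $c,C$ stand for positive constants that may change from line to line. Fix an integer $s\ge2$ and a number $L$, and put $\gamma=s/(2s+1)$. Derivatives of order $s$ are understood a.e., those of order $s-1$ being locally Lipschitz.

(i) Smoothness and compactness. For all $\theta\in\Theta$, we have $|a|\le L$ and $1/L\le p\le1-1/L$, and $f$ is even. Both $\varphi=f$ and $\varphi=f_0$ satisfy

$$0<\varphi(x)\le Le^{-|x|/L},\qquad |(\ln\varphi)^{(j)}|\le L,\quad 2\le j\le s.$$

The set $\Theta$ is closed under convergence of $(a,p)$ together with locally uniform convergence of $f$.

(ii) Tails. There is a nonempty set $S\subset\{-1,1\}$ such that, for all $\theta\in\Theta$,

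$$f_0(a+\sigma x)\le Le^{-x/L}f(x),\qquad x\ge0,\ \sigma\in S.$$

If $\sigma\notin S$, the ratio $f_0(a+\sigma x)/f(x)$ is unbounded on $x\ge0$.

(iii) Identifiability. The map $\theta\mapsto\psi$ is one-to-one on $\Theta$. For each $\theta$, the functions $f'(x)$ and $f_0(a+x)-f_0(a-x)$ are linearly independent.

The last requirement is necessary for the nondegeneracy of the estimating equation assumed in [1].

We call $\theta$ *inner* if for every $R$ there is $\delta>0$ such that $(a+\alpha,\,p+\beta,\,f\cdot(1+v))\in\Theta$ whenever $v$ is even, vanishes outside $[-R,R]$, satisfies $\int fv=0$, and $|\alpha|,|\beta|,|v|,\dots,|v^{(s)}|\le\delta$.

**Theorem 3.1.** *Under (i)–(iii), there is a purifier such that, for all $m\ge1$ and $n\ge2$,*

$$\sup_{\theta\in\Theta}\mathbf P_\theta\{T_m>n\}\le C_m\left(\frac{\ln^2n}{n}\right)^{\gamma}. \tag{3}$$

The exponent cannot be improved.

**Theorem 3.2.** *Let (i)–(iii) hold, and let $\Theta$ have an inner point. Every purifier satisfies $\mathbf E_\theta T_1=\infty$ at every inner point $\theta$, and*

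$$\limsup_{n\to\infty}\ (n\ln n)^{\gamma}\sup_{\theta\in\Theta}\mathbf P_\theta\{T_1>n\}>0.$$

For $s=2$, the rate $N^{-2/5}$ of [1] thus reappears as the optimal tail of a waiting time. By the law of large numbers, repeating any fixed procedure on fresh observations gives $m/T_m\to0$ at inner points. Growing batches do much better.

**Theorem 3.3.** *Let (i)–(iii) hold with $s\ge3$.*

*(a) There is a purifier satisfying (3) such that $\liminf m/T_m\ge c>0$ a.s. for every $\theta\in\Theta$, and*

$$m/T_m\to\kappa(\theta)\quad\text{a.s. for every inner }\theta.$$

*(b) For every purifier, every $\theta\in\Theta$ and every $r>\kappa(\theta)$, we have $\mathbf P_\theta\{m/T_m\ge r\}\to0$.*

We do not know whether (a) holds for $s=2$.

*Remark* 3.1. Let $f_0=\phi$ be the standard normal density, and let $\theta=(a,p,\phi)$ with $a\ne0$, as in [1]. For large $L$, take all triples that obey the bounds in (i) and have $|\tilde a-a|$, $|\tilde p-p|$ and $\sup|\ln(\tilde f/\phi)|$ at most $\delta$. For small $\delta$, this class satisfies (i)–(iii) with $S=\{\operatorname{sign}a\}$, and $\theta$ is inner. Injectivity follows from the local part of the proof of Lemma 4.2, which does not use it.

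*Remark* 3.2. At inner points, $\kappa\le\frac p2\inf_x(w(x)+w(-x))$; see Lemma 4.2. If $f$ were not required to be even, perturbations near a single point and the proof of Theorem 3.3(b) would bound the rate by $p\inf w$. In the normal example this is zero. Hence the symmetry, which reduces a variance in [1], is what makes a linear rate possible there.

## 4. Proofs of results

By (i), each of $\varphi=f,f_0,\psi$ satisfies

$$ce^{-Cx^2}\le\varphi(x)\le Ce^{-c|x|},\qquad|\varphi^{(j)}(x)|\le C(1+|x|)^j\varphi(x),\quad j\le s. \tag{4}$$

The set $\Theta$ is compact, and convergence in $\Theta$ implies locally uniform convergence of $f'$. Fix a countable dense subset $\Theta_0$.

For a pair $\theta,\tilde\theta$, put

$$\alpha=\tilde a-a,\quad\beta=\tilde p-p,\quad\Delta=|\alpha|+|\beta|,\quad u=\ln\frac{\tilde f}f,\quad U(x)=\ln\frac{\tilde\psi(a+x)}{g(x)}.$$

Then $|u|+|U|\le C(1+x^2)$. With $\chi(t)=\operatorname{sign}(t)\sqrt{2(e^t-1-t)}$, we have

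$$2D(f\|\tilde f)=\int\chi(u)^2f,\qquad2D(\psi\|\tilde\psi)=\int\chi(U)^2g.$$

We use the elementary bounds

$$|\chi'|\le C(1+|\chi|),\qquad|\chi(t)-e^t+1|\le C\chi(t)^2,\qquad\frac{ct^2}{1+|t|}\le\chi(t)^2\le C(1+|t|)\frac{(e^t-1)^2}{e^t+1}. \tag{5}$$

Define the score

$$W(\alpha,\beta,v)=\big(pfv-p\alpha f'+\beta(f-g_0)\big)/g.$$

Suppose that $(1+|x|)\Delta\le1$. We have

$$e^{U}=w\,\frac{\tilde p\tilde f(x-\alpha)}{pf(x)}+(1-w)\frac{1-\tilde p}{1-p},$$

and $\ln(\tilde f(x-\alpha)/f(x))=u-\alpha f'/f-\alpha u'+O(\alpha^2)$. Hence, where also $|u|\le1$,

$$|U-W(\alpha,\beta,u)|\le C\big(u^2+(1+x^2)\Delta^2+\Delta|u'|\big). \tag{6}$$

Now let $\operatorname{sign}x\in S$, with $u$ arbitrary, and put $t=(1-w)/w$. By (ii) for both parameters, $t$ and $te^{-u}$ are at most $Ce^{-|x|/L}$. Also

$$U=u+\ln(1+te^{-u})-\ln(1+t)+O((1+|x|)\Delta).$$

The difference of the logarithms is at most $Ce^{-|x|/L}\min(1,|u|)$ in absolute value. So (5) gives

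$$|\chi(U)-\chi(u)|\le C\big(e^{-|x|/L}+(1+|x|)\Delta\big)|\chi(u)|+C(1+|x|)\Delta. \tag{7}$$

Let $\rho(\theta)$ be the infimum of $\int W(\alpha,\beta,v)^2g$ over real $\alpha,\beta$ and even $v$ with $\int fv=0$, $\int fv^2=1$. Put $\rho_0=\frac p2\inf(w(x)+w(-x))$, which is positive by (ii). Concentrating $v$ near $\pm x$ and using (ii) again, we get

$$\rho\le\rho_0\le|S|p/2. \tag{8}$$

Write $\|\cdot\|$ for the $L^2$-norm. For even $h\in L^2$ and $\tau\in\mathbb R^3$, put

$$e(h,\tau)=\big(p\sqrt f\,h+\tau_1f'+\tau_2f+\tau_3g_0\big)/\sqrt g.$$

**Lemma 4.1.** *Let $h_n$ be even, $\|h_n\|^2+|\tau_n|^2=1$ and $\int h_n\sqrt f\to0$. Suppose that $e_n-e(h_n,\tau_n)\to0$ in $L^2[-R,R]$ for every $R$, and that*

$$\liminf_{R\to\infty}\ \liminf_{n\to\infty}\int_{|x|>R}(e_n^2-\rho_0h_n^2)\ge0. \tag{9}$$

*Then $\liminf\|e_n\|>0$ and $\liminf\|e_n\|^2/\|h_n\|^2\ge\rho$.*

*Proof.* Passing to a subsequence, assume that $h_n\to h$ weakly, $\tau_n\to\tau$ and $\|h_n\|^2\to\|h\|^2+\delta$, where $\delta\ge0$. On $[-R,R]$,

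$$\int e_n^2=\int e(h,\tau)^2+\int pw\,(h_n-h)^2+o(1).$$

Evenness and (9) give $\liminf\|e_n\|^2\ge\|e(h,\tau)\|^2+\rho_0\delta$.

We can write $e(h,\tau)=(W+\mathrm{const})\sqrt g$, where $W$ is a score with $v=h/\sqrt f$ and $\int Wg=0$. So the lower bound is at least $\rho(\|h\|^2+\delta)$.

It remains to exclude $e(h,\tau)=0$, $\delta=0$. In that case, the odd part of $e(h,\tau)\sqrt g$ and (iii) give $\tau_1=\tau_3=0$. Then $h\perp\sqrt f$ gives $h=0$ and $\tau_2=0$, contrary to the normalization. □

**Lemma 4.2.** *On $\Theta\times\Theta$,*

$$D(\psi\|\tilde\psi)\ge c\big(\Delta^2+D(f\|\tilde f)\big). \tag{10}$$

*At inner points, $\kappa\le\rho$ and $\kappa$ is continuous.*

*Proof.* First let $\theta_n\ne\tilde\theta_n$ both tend to $\theta$. For these pairs, put

$$h_n=\sqrt{f_n}\,\chi(u)/\delta_n,\qquad e_n=\sqrt{g_n}\,\chi(U)/\delta_n,\qquad\tau_n=(-p_n\alpha,\beta,-\beta)/\delta_n,$$

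where $\delta_n\to0$ is the normalizing factor required in Lemma 4.1. Since $\int f_n(e^u-1)=0$, (5) gives $\int h_n\sqrt{f_n}=O(\delta_n)$. The local hypothesis of the lemma follows from (6), because $u,u'\to0$ locally uniformly.

For $\operatorname{sign}x\in S$ and $R<|x|\le\delta_n^{-1/2}$, (7) and $g_n\ge p_nf_n$ yield

$$|e_n|\ge\sqrt{p_n}\,\big(1-Ce^{-R/L}-o(1)\big)|h_n|-C(1+|x|)\sqrt{f_n}. \tag{11}$$

By (4), the integral of $h_n^2$ over $|x|>\delta_n^{-1/2}$ tends to zero. Together with (8), this proves (9). Hence (10) holds along the sequence, and the ratio in (2) has lower limit at least $\rho(\theta)$.

Both divergences are continuous on $\Theta\times\Theta$ by (4), and $D(\psi\|\tilde\psi)>0$ off the diagonal. Compactness now gives (10). It also gives $\liminf\kappa(\theta_n)\ge\min(\kappa(\theta),\rho(\theta))$ for $\theta_n\to\theta$, while $\limsup\kappa(\theta_n)\le\kappa(\theta)$ is immediate from (2).

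At an inner point, use the paths $(a+t\alpha,p+t\beta,f(1+tv))$ with smooth, compactly supported, even $v$, $\int fv=0$. By (6) and dominated convergence, the ratio in (2) tends to $\int W^2g/\int fv^2$. Such $v$ are dense, so $\kappa\le\rho$. □

For probability measures or densities, put

$$d(P,Q)=\sup_I\big|\sqrt{P(I)}-\sqrt{Q(I)}\big|,$$

where $I$ runs over intervals.

**Lemma 4.3.** *Let $d=d(\psi,\tilde\psi)$. Then $D(\psi\|\tilde\psi)\le Cd^{4\gamma}$. For $\varphi=\psi$ and $\varphi=f$,*

$$|\tilde\varphi-\varphi|\le C(1+|x|)(\varphi+\tilde\varphi)^{1-\gamma}d^{2\gamma}. \tag{12}$$

*Proof.* Put $\Psi=\psi(x)+\tilde\psi(x)$ and take $h\le1$. Split $[x,x+h/(1+|x|)]$ into $s$ equal intervals $I$. By (4), $|\int_I(\tilde\psi-\psi)|\le Cd\sqrt{\Psi|I|}$. A polynomial of degree less than $s$ is determined by its averages over these intervals. So Taylor's formula gives

$$|\tilde\psi(x)-\psi(x)|\le C\Psi h^s+Cd\sqrt{\Psi(1+|x|)/h}.$$

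Take $h=(d^2/\Psi)^{1/(2s+1)}$ to obtain (12) for $\psi$. If this value exceeds 1, the bound is trivial.

The bound on the divergence follows from (4) and (5). Then (10) gives $\Delta\le Cd^{2\gamma}$.

For $f$, evenness allows us to assume $\operatorname{sign}x\in S$. We may also assume $(1+|x|)\Delta\le1$, since (12) is trivial otherwise. Then $(\psi+\tilde\psi)(a+x)\le C(f+\tilde f)(x)$ and

$$p(\tilde f-f)(x)=(\tilde\psi-\psi)(a+x)+O\big((1+|x|)\Delta\,(f+\tilde f)(x)\big).$$

This proves (12) for $f$. □

*Proof of Theorem 3.1.* Let $\hat P_n$ denote the empirical measure. Fix any $2n$ points and put them in random order. Consider an interval containing $K$ of them, of which $X$ lie in the first half. By Hoeffding's inequality for sampling without replacement [17], $\mathbf P\{|X-K/2|>t\sqrt{K/2}\}\le2e^{-t^2}$. Therefore

$$\mathbf P\{d(\hat P_n,\hat P_{2n})>t/\sqrt n\}\le2(2n+1)^2e^{-t^2}. \tag{13}$$

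Apply this to the sizes $n,2n,4n,\dots$, with $t$ equal to the logarithm of the size. By the Glivenko–Cantelli theorem,

$$\mathbf P_\theta\{d(\hat P_n,\psi)>C\ln n/\sqrt n\}\le Ce^{-c\ln^2n}. \tag{14}$$

**Lemma 4.4.** *Let $R_\theta$, $\theta\in\Theta$, be densities on $\mathbb R^m$ such that, a.e.,*

$$\underline R(y):=ce^{-C|y|^2}\le R_\theta(y)\le Ce^{-c|y|},\qquad|R_\theta-R_{\tilde\theta}|\le H\,d(\psi,\tilde\psi)^{2\gamma},$$

*where $H$ is integrable. There are a stopping time $T$ and an $\mathcal F_T$-measurable vector with density $R_\theta$ under every $\theta$, such that $\sup_\theta\mathbf P_\theta\{T>n\}=O((\ln^2n/n)^\gamma)$.*

*Proof.* For $j\ge4$, put $r_j=A_2j2^{-j/2}$ and $d_j(\theta)=d(\hat P_{2^j},\psi)+r_j$. Define

$$\Phi_j=\max\Big\{\underline R,\ \sup_{\theta\in\Theta_0}\big[R_\theta-2H\,d_j(\theta)^{2\gamma}\big]\Big\},\qquad Q_j(y)=(1-2^{-j})\,\Phi_j(y)\,\mathbf 1\{|y|\le A_1j\}.$$

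Let $\hat\theta\in\Theta_0$ minimize $d_j$ to within $r_j$. The triangle inequality gives $|R_\theta-R_{\hat\theta}|\le2Hd_j(\theta)^{2\gamma}$ for every $\theta$. Hence $\Phi_j\le R_{\hat\theta}$, so that $\int Q_j\le1$. Also $|\Phi_j-R_\theta|\le CHd_j(\theta)^{2\gamma}$. Choose $A_1$ so that $R_\theta$ gives mass $O(2^{-j})$ to $\{|y|>A_1j\}$. Then (14) implies

$$\mathbf E_\theta\int|Q_j-R_\theta|\le Cr_j^{2\gamma}. \tag{15}$$

Let $\bar Q_j$ be the average of $Q_j$ over all orderings of the first $2^{j+1}$ observations. We have $\Phi_j\le\Phi_{j+1}$ whenever $d(\hat P_{2^j},\hat P_{2^{j+1}})\le r_j-r_{j+1}$, and $r_j-r_{j+1}\ge r_j/10$. By (13), for large $A_2$, the remaining orderings contribute at most $2^{-j-1}\underline R(y)$ to the average on $|y|\le A_1j$. Thus $\bar Q_j\le Q_{j+1}$ for all data. Put $\bar Q_3=0$.

At stage $j$, if there has been no output, read up to observation $2^j$ and issue an output with sub-probability density

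$$(Q_j-\bar Q_{j-1})\Big/\Big(1-\int\bar Q_{j-1}\Big),$$

where $0/0=0$. Otherwise go to the next stage.

The $\sigma$-fields $\mathcal G_j=\sigma(\hat P_{2^j};\ \xi_i,\ i>2^j)$ decrease, and $\bar Q_{j-1}=\mathbf E(Q_{j-1}\mid\mathcal G_j)$. By induction, given $\mathcal G_j$, the output issued by stage $j$ has sub-density $Q_j$. Both assertions now follow from (15). □

By (4) and (12), the lemma applies to $R_\theta=f$. Repeating it on fresh observations proves Theorem 3.1. □

*Proof of Theorem 3.2.* Fix an inner $\theta$, and write $T=T_1$, $\eta=\eta_1$. Put $\bar w=\max_{|x|\le1}w<1$ and $F=\int_{-1}^1f$. Choose a smooth $b$ supported in $(0,1)$ with $|b|\le1$, $\int b=0$ and $\int b^2>\bar w$. For the cells $C_j=\{(j-1)/k\le|x|<j/k\}$, $j\le k$, set

$$v_j(x)=b(k|x|-j+1)\,\frac{\inf_{C_j}f}{f(x)}.$$

Then $|v_j|\le1$, $\int fv_j=0$, and

$$V_k:=\sum_j\int fv_j^2\to F\int b^2>F\bar w. \tag{16}$$

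Replacing $f$ by $f(1+\varepsilon v_j)$ multiplies $g$ by $1+\varepsilon wv_j$. Call it a *collision* when two of the points $\xi_i-a$ fall into one cell. Among the first $n$ points, this has probability at most $Cn^2/k$.

Suppose that $\mathbf E_\theta T<\infty$. Let $\mathbf E_j$ refer to $f(1+\varepsilon v_j)$. Exactness gives

$$\sum_j(\mathbf E_j-\mathbf E_\theta)v_j(\eta)=\varepsilon V_k.$$

Split this identity according to $T\le n$ or $T>n$, divide by $\varepsilon$, and let $\varepsilon\to0$. The first part tends to

$$\mathbf E_\theta\Big[\sum_jv_j(\eta)\sum_{i\le n}(wv_j)(\xi_i-a);\ T\le n\Big]\le F\bar w+Cn^3/k.$$

For the second part, put $Z_j=v_j(\eta)\mathbf 1\{T>n\}$. By Wald's identity, the divergence of the two laws on $\mathcal F_T$ is at most $C\varepsilon^2k^{-1}\mathbf E_\theta T$. It bounds their squared Hellinger distance, so

$$|(\mathbf E_j-\mathbf E_\theta)Z_j|^2\le C\varepsilon^2k^{-1}\,\mathbf E_\theta T\,(\mathbf E_jZ_j^2+\mathbf E_\theta Z_j^2).$$

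Here $\mathbf E_jZ_j^2\to\mathbf E_\theta Z_j^2$ and $\sum_jZ_j^2\le\mathbf 1\{T>n\}$. By the Cauchy–Schwarz inequality,

$$V_k\le F\bar w+Cn^3/k+C\sqrt{\mathbf E_\theta T\cdot\mathbf P_\theta\{T>n\}}.$$

Letting $k\to\infty$ and then $n\to\infty$ contradicts (16).

Next suppose that $\sup_\Theta\mathbf P\{T>n\}=o((n\ln n)^{-\gamma})$. Take $\varepsilon=ck^{-s}$ and independent uniform signs $\omega_j$. For small $c$, all densities $f(1+\varepsilon\sum\omega_jv_j)$ are admissible. Under this prior, the posterior mean of $\omega_j$ at time $t$ is

$$M_j(t)=\tanh\sum_{i\le t}\operatorname{artanh}\big(\varepsilon(wv_j)(\xi_i-a)\big).$$

Exactness gives

$$\varepsilon V_k=\mathbf E\sum_j\omega_jv_j(\eta)=\mathbf E\sum_jM_j(T)v_j(\eta).$$

Given $\omega$, the summands in $M_j$ are $O(\varepsilon)$, and their means and variances are $O(\varepsilon^2/k)$. Put $n_*=k/(\varepsilon^2\ln k)$. Bernstein's inequality and a union bound over $j\le k$, $t\le n_*$ show that, with probability $1-o(\varepsilon)$,

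$$|M_j(t)|\le C\min\big(1,\sqrt{t/n_*}\big)+C\varepsilon\ln k\quad\text{for all }j,t.$$

Since $\gamma<1/2$, the assumed tail bound gives

$$\mathbf E\min\big(1,\sqrt{T/n_*}\big)=o\big((n_*\ln n_*)^{-\gamma}\big)=o(\varepsilon).$$

Outside an event of probability $o(1/\ln k)$, we have $T\le k^{1/4}$ and no collision up to time $T$. In that case $|M_j(T)|\le\varepsilon\bar w$ for all $j$. Thus $\varepsilon V_k\le\varepsilon F\bar w+o(\varepsilon)$, which again contradicts (16). □

*Proof of Theorem 3.3.* We begin with (b). Choose $\tilde\theta$ and numbers $x,y$ with $D(\psi\|\tilde\psi)/r<x<y<D(f\|\tilde f)$. Put $n=\lfloor m/r\rfloor$ and

$$A=\Big\{T_m\le n,\quad\sum_{i\le n}\ln\frac{\tilde\psi}\psi(\xi_i)\ge-mx,\quad\sum_{i\le m}u(\eta_i)\le-my\Big\}.$$

Since $A\in\mathcal F_n$, we have $\mathbf P_\theta(A)\le e^{mx}\mathbf P_{\tilde\theta}(A)$. Exactness under $\tilde\theta$ gives $\mathbf P_{\tilde\theta}(A)\le e^{-my}$, so $\mathbf P_\theta(A)\to0$. By the law of large numbers, the last two conditions in $A$ have $\mathbf P_\theta$-probability tending to 1. This proves (b).

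For (a), we produce batches of a large size $m$. Put $\ell=\lceil\ln m\rceil$ and $\Lambda_0=\exp(\ell^{1/4})$. We write $A\lesssim B$, or $A=O^*(B)$, if $|A|\le C\ell^CB$. A quantity is *negligible* if it is $O(\ell^{-j})$ for every $j$. All bounds are uniform over $\Theta$.

Cut $[-\ell^2,\ell^2]$ into *blocks* of length $\ell^{-2}$. A sum over the blocks of terms $O^*(\Lambda_0^{-c})$ is negligible. When a single block is considered, we rescale it to $[0,1]$. Let $\mathcal U$ be the class of functions on it with $|V|\le C\ell^4$ and $|V'|,|V''|,|V'''|\le C$. By (4), it contains $u$, $U$, $\ln f$ and $\ln g$. The standard interpolation inequalities give

$$\sup|V|\lesssim\|V\|^{6/7},\qquad\|V'\|\lesssim\|V\|^{2/3},\qquad V\in\mathcal U. \tag{17}$$

Let $\Lambda\ge\Lambda_0$, and let $\nu$ be an intensity on a block with $\sup\nu\le C\inf\nu$ and $\Lambda\lesssim\int\nu\lesssim\Lambda$. Cut the block into $k=\lceil\Lambda^{0.31}\rceil$ equal *bins* $I_i$. For a point configuration with bin counts $n_i$, put

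$$\lambda_i=\int_{I_i}\nu,\qquad z_i=\frac{n_i-\lambda_i}{\sqrt{\lambda_i}},\qquad[V]_i=\frac1{\sqrt{\lambda_i}}\int_{I_i}V\nu,\qquad\mathcal D(V)=\frac12\int\chi(V)^2\nu.$$

By (5), $\Lambda\|V\|^2\lesssim\mathcal D(V)$ on $\mathcal U$.

Let $\Pi_V$ be the law of the Poisson process with intensity $\nu e^V$. For $b\in\mathbb R^k$, let $G_b$ be the following measure on configurations. The counts have weight

$$\Gamma_b(z)=\prod_i\lambda_i^{-1/2}\phi(z_i-b_i),$$

and, given the counts, the points in each bin are i.i.d. with density proportional to $\nu$.

**Lemma 4.5.** *There is a set $E=E(\nu,\Lambda)$ of configurations with the following properties for all $V\in\mathcal U$.*

*(a) If $\|V\|\lesssim\Lambda^{-3/7}$, then $\Pi_V(E^c)\lesssim\Lambda^{-0.001}$.*

*(b) If $\|V\|\lesssim\Lambda^{-0.42}$, and $W$ is any function with $\|V-W\|\lesssim\Lambda^{-0.7}$, then $|\ln(d\Pi_V/dG_{[W]})|\lesssim\Lambda^{-0.01}$ on $E$.*

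*(c) On $E$, we have $|\ln(d\Pi_V/d\Pi_0)+\mathcal D(V)|\le\ell^{-2}\mathcal D(V)+O^*(\Lambda^{0.144})$.*

*Proof.* Let $\zeta$ be the counting measure of the configuration, and let $\bar\zeta$ have density $n_i\nu/\lambda_i$ on $I_i$. Then

$$\ln\frac{d\Pi_V}{d\Pi_0}+\mathcal D(V)=\int V\,d(\zeta-\nu)=\int V\,d(\zeta-\bar\zeta)+\langle[V],z\rangle. \tag{18}$$

For a signed measure $M$, put

$$\|M\|_*^2=\sum_{j\in\mathbb Z}\frac{|\int e^{\mathrm i\pi jx}dM|^2}{1+j^6\Lambda^{-6/7}}.$$

Extend $V$ to a 2-periodic function by an extension operator that is bounded in both $L^2$ and $H^3$. Expanding in a Fourier series, we get

$$\Big|\int V\,dM\Big|\lesssim\big(\|V\|+\Lambda^{-3/7}\big)\|M\|_*. \tag{19}$$

Define $E$ by

$$\|\zeta-\nu\|_*^2\le\Lambda^{8/7+0.001},\qquad\|\zeta-\bar\zeta\|_*^2\le k^{-2}\Lambda^{10/7+0.001},\qquad\sum_i(1+|z_i|^3)\le k\Lambda^{0.001}.$$

(a) Under $\Pi_V$, the $j$th Fourier coefficients of $\zeta-\nu$ and $\zeta-\bar\zeta$ have variances $O^*(\Lambda)$ and $O^*(\Lambda j^2/k^2)$. By the Bessel and Poincaré inequalities, the squares of their means sum to $O^*(\Lambda^2\|V\|^2)$ and $O^*(\Lambda^2\|V'\|^2/k^2)$. So, by (17), the two squared norms have expectations $O^*(\Lambda^{8/7})$ and $O^*(k^{-2}\Lambda^{10/7})$. Also $\sqrt{\lambda_i}\sup|V|\lesssim\Lambda^{0.345-18/49}$, whence $\mathbf E|z_i|^3\le C$. Apply Markov's inequality.

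(b) On $E$, (19) gives $\int V\,d(\zeta-\bar\zeta)=O^*(\Lambda^{-0.015})$. By (17),

$$\big|\mathcal D(V)-\tfrac12|[V]|^2\big|\lesssim\Lambda\|V\|^2\sup|V|+\Lambda\|V'\|^2k^{-2}\lesssim\Lambda^{-0.18}.$$

Further, $|[V]-[W]|\lesssim\Lambda^{-0.2}$, $|[V]|\lesssim\Lambda^{0.08}$ and $|z|\lesssim\Lambda^{0.156}$. So (18) shows that, up to $O^*(\Lambda^{-0.01})$,

$$\ln(d\Pi_V/d\Pi_0)=\langle[W],z\rangle-\tfrac12|[W]|^2=\ln(dG_{[W]}/dG_0).$$

Finally, $|z_i|\le\sqrt{\lambda_i}/2$ on $E$, and Stirling's formula gives

$$|\ln(d\Pi_0/dG_0)|\le C\sum_i(1+|z_i|^3)\lambda_i^{-1/2}\lesssim\Lambda^{-0.03}.$$

(c) By (19), the left side is $O^*\big((\sqrt{\mathcal D(V)}+\Lambda^{1/14})\Lambda^{1/14+0.0005}\big)$. Apply the inequality of the arithmetic and geometric means. □

**Lemma 4.6.** *For large $m$, there are a negligible $\varepsilon_m>0$ and a trial that either fails or returns a vector in $\mathbb R^m$, with the following properties under every $\tilde\theta\in\Theta$.*

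*(a) The returned vector has sub-density at most $(1+\varepsilon_m)\tilde f^{\otimes m}$ and total mass at least $1-\varepsilon_m$.*

*(b) The trial reads at most $Cm$ observations. On success, they all lie in $[-\ell^2,\ell^2]$.*

*(c) If $\tilde\theta$ is inner, then, outside an event of probability $\varepsilon_m$, the trial reads $m/\kappa(\tilde\theta)+o(m)$ observations, with a nonrandom bound on the remainder.*

*Proof. Step 1: the pilot and the sample size.* Using the first $\lceil m/\ell\rceil$ observations, choose $\theta\in\Theta_0$ that minimizes the $d$-distance to the empirical measure to within $1/m$. We condition on this value, and $\tilde\theta$ denotes the true parameter. By (14), except with negligible probability, the pilot is *accurate*, meaning that $d(\psi,\tilde\psi)\le C\ell^{3/2}m^{-1/2}$.

Put $\mu=2m(1+1/\ell)$. A block $J\subset[0,\ell^2]$ is *heavy* if $\Lambda_J=\mu\int_Jf\ge\Lambda_0$, and *light* otherwise. The *working* blocks are the sets $\sigma J$, $\sigma=\pm1$, where $J$ is heavy and either $\sigma\in S$ or $J\subset[0,\sqrt{\ln\ell}\,]$. On them, $pf\le g\lesssim f$. Both $J$ and $\sigma J$ are binned with $\Lambda=\Lambda_J$.

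Define

$$\rho_m(\theta)=\inf\sum_I\Big(\int_I(pfv+\tau_1f'+\tau_2f+\tau_3g_0)\Big)^2\Big/\int_Ig,$$

where $I$ runs over the working bins. The infimum is over $\tau\in\mathbb R^3$ and even $v$ with $\int fv=0$, $\int fv^2=1$ that, on $x>0$, are constant on the heavy bins and zero elsewhere.

We claim that, if $\theta=\theta_m\to\theta_*$, then $\liminf\rho_m(\theta_m)$ is positive and at least $\rho(\theta_*)$. Take near-minimizers and rescale them so that $h_m=v\sqrt f$ and $\tau_m$ are normalized as in Lemma 4.1. Put

$$e_m=\sqrt g\ \int_I(pfv+\tau_1f'+\tau_2f+\tau_3g_0)\Big/\int_Ig$$

on each working bin $I$, and $e_m=0$ elsewhere. Every fixed interval is eventually covered by working bins of vanishing length, which gives the local hypothesis of the lemma. Inequality (11) holds for all $|x|>R$ with $\operatorname{sign}x\in S$, because $\int_Ipf/\int_Ig\ge1-Ce^{-R/L}$ there. This gives (9), and the claim follows.

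Set

$$r=\min\{\rho_m(\theta),\ \kappa(\theta),\ |S|p/2\},\qquad N=(1+1/\ell)\,\mu/(2r).$$

By compactness and (10), $c\le r\le1$ for large $m$. By (8) and Lemma 4.2,

$$r\to\kappa(\theta_*)\quad\text{if $\theta\to\theta_*$ and $\theta_*$ is inner}. \tag{20}$$

*Step 2: a transition between counts.* We use the intensity $\nu=Ng$ on working blocks for the input, and $\nu=\mu f$ on heavy blocks for the output. For a bounded even $v$, let $\bar v$ be its $f$-weighted average over the heavy blocks. Form the vectors

$$b=[W(\alpha,\beta,v)]\ \text{ over all input bins},\qquad b'=[v-\bar v]\ \text{ over all output bins}.$$

Let $v_0$ be the even step function formed by the $f$-weighted bin averages of $v-\bar v$. Then

$$|b'|^2=\frac\mu2\int fv_0^2,\qquad|b|^2\ge N\rho_m\int fv_0^2.$$

Both vectors are linear in $(\alpha,\beta,v)$. Hence there is a matrix $B$, depending only on $\theta$ and $m$, such that $Bb=b'$ for all these triples and $\|B\|^2\le\ell/(\ell+1)$.

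Allow the counts to be arbitrary integers, so that the standardized input and output counts $z,z'$ range over lattices. Let $\phi_\Sigma$ be the centered normal density with covariance $\Sigma$. Define a Markov kernel $K(z'\mid z)$ proportional to $\phi_{\mathrm{Id}-BB^T}(z'-Bz)$.

Suppose that $\Sigma\ge\mathrm{Id}/(\ell+1)$. By Poisson summation, the sum of any translate of $\phi_\Sigma$ over either lattice, multiplied by the cell volume, differs from 1 by at most

$$\prod_i\sum_{j\in\mathbb Z}\exp\big(-2\pi^2j^2\lambda_i/(\ell+1)\big)-1.$$

This is negligible, since $\lambda_i\ge\Lambda_J^{0.6}$ on $\pm J$. Moreover,

$$\phi_{\mathrm{Id}}(z-b)\,\phi_{\mathrm{Id}-BB^T}(z'-Bz)=\phi_{\mathrm{Id}}(z'-Bb)\,\phi_{\mathrm{Id}-B^TB}\big(z-b-B^T(z'-Bb)\big).$$

Consequently, uniformly in $b$ and $z'$,

$$\sum_z\Gamma_b(z)K(z'\mid z)=(1+\text{negligible})\,\Gamma_{Bb}(z'). \tag{21}$$

*Step 3: the trial.* Call a configuration *ordinary for $\nu$* if it lies in $E(\nu,\Lambda)$ on every block of $\nu$-mass $\Lambda\ge\Lambda_0$, and has at most $\Lambda_0^2$ points in the other blocks together. The trial proceeds as follows.

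1. Draw a Poisson number with mean $N$, and fail if it differs from $N$ by more than $N/\ell$. Read that many new observations and subtract $a$.
2. Fail if any observation read, including those of the pilot, exceeds $\ell^2/2$ in absolute value. Also fail unless the shifted configuration is ordinary for $Ng$ and lies in $E(Ng,\Lambda_J)$ on every working block $\sigma J$.
3. Draw the output counts from $K$, and fail if one is negative. Fill each heavy bin with that many independent points, with density proportional to $f$.
4. For light $J$ and $\sigma\in S$, retain each input point of $\sigma J$ with probability $\mu/(N|S|p)\le1$. Add the absolute values of the retained points to the output configuration.
5. Fail unless the output configuration is ordinary for $\mu f$ and has at least $m$ points. Return $m$ of its points, chosen in random order, with independent random signs.

Assertion (b) is clear. Assertion (c) follows from (20), since accurate pilots converge to $\tilde\theta$.

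We will show that, for *every* pair $\theta,\tilde\theta$, the sub-law of the successful output configuration is at most

$$(1+\text{negligible})\times\big(\text{Poisson law on }[0,\ell^2]\text{ with intensity }A\tilde f\big), \tag{22}$$

for some number $A=A(\theta,\tilde\theta,m)$. Given their number, the points of this Poisson process are i.i.d. Also $m\int_{|x|>\ell^2}\tilde f$ is negligible. Hence (22) implies the upper bound in (a).

*Step 4: the case $D(\psi\|\tilde\psi)\le m^{-0.85}$.* Put $D_J=\frac\mu2\int_J\chi(u)^2f$. By (10),

$$\Delta\le Cm^{-0.425},\qquad\sum_JD_J\le Cm^{0.15}.$$

Call a heavy block *near* if $D_J\le\Lambda_J^{0.16}$, and *far* otherwise. Far and light blocks have $\Lambda_J\le Cm^{15/16}$. By (4), they lie in $x\ge c\sqrt\ell$, where only the signs $\sigma\in S$ are used.

Let $v$ equal $u$ on the near blocks and their reflections, and zero elsewhere. Then $|\bar v|\lesssim D(f\|\tilde f)^{1/2}\lesssim m^{-0.425}$. Form $b,b'$ from $(\alpha,\beta,v)$, and take $A=\mu e^{-\bar v}$. On each block, the input law is $\Pi_U$ and the target law is $\Pi_{u-\bar v}$. Write $\Lambda=\Lambda_J$.

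*Near blocks.* Here $\|u\|\lesssim\Lambda^{-0.42}$. By (6) and (17),

$$\|U-W(\alpha,\beta,v)\|\lesssim\Lambda^{-0.78}+\Delta^2+\Delta\Lambda^{-0.28}\lesssim\Lambda^{-0.7}.$$

By Lemma 4.5(b), both $\ln(d\Pi_U/dG_b)$ and $\ln(dG_{b'}/d\Pi_{u-\bar v})$ are $O^*(\Lambda^{-0.01})$ on the sets $E$.

*Far blocks.* Let $U_0$ be defined as $U$, but with $(\tilde a,\tilde p,f)$ in place of $\tilde\theta$. Then $U_0\in\mathcal U$, $\|U_0\|\lesssim\Delta$ and $\|U_0-W(\alpha,\beta,0)\|\lesssim\Delta^2$. Apply Lemma 4.5(b),(c) to $U_0$ and to the constant $-\bar v$. Since $\Lambda m^{-0.85}\le C\Lambda^{0.15}$, both $\ln(dG_b/d\Pi_0)$ and $\ln(dG_{b'}/d\Pi_0)$ are $O^*(\Lambda^{0.15})$ on the sets $E$.

Next, (7), $g\ge pf$ and $N|S|p\ge(1+1/\ell)\mu$ give

$$\sum_{\sigma\in S}\mathcal D_{\sigma J}(U)\ge(1+\ell^{-1})(1-\ell^{-2})D_J-O^*(\Lambda^{0.15}).$$

By (5),

$$\mathcal D_J(u-\bar v)\le(1+\ell^{-2})D_J+O^*(\Lambda^{0.15}).$$

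Applying Lemma 4.5(c) to $U$ and $u-\bar v$, we obtain

$$\sum_{\sigma\in S}\sup_E\ln\frac{d\Pi_U}{dG_b}+\sup_E\ln\frac{dG_{b'}}{d\Pi_{u-\bar v}}\le-\frac{D_J}{2\ell}+O^*(\Lambda^{0.15})\le0,$$

because $D_J>\Lambda^{0.16}$.

Now bound the input law, restricted to the sets $E$, by a constant multiple of $G_b$. Pass to $G_{b'}$ by (21). Then bound $G_{b'}$, restricted to the sets $E$, by a constant multiple of the target law. The estimates above show that the product of the constants is at most $1+\text{negligible}$. This proves (22) for the heavy part of the configuration.

*Light blocks.* Before the checks, which can only decrease the sub-law, this part is an independent Poisson process. Its intensity and the target intensity are

$$\nu_1(x)=\frac\mu{|S|p}\sum_{\sigma\in S}\tilde\psi(a+\sigma x),\qquad\nu_2=A\tilde f.$$

By (ii),

$$1-O^*(m^{-0.425})\le\nu_1/\nu_2\le1+Ce^{-c\sqrt\ell}.$$

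Since $\tilde f\le Cf(1+\chi(u)^2)$, the light blocks have $\nu_2$-mass $O^*(m^{0.15})$. For a configuration with at most $\Lambda_0^2$ points $y_i$, the log-likelihood ratio of the two processes is therefore

$$\int(\nu_2-\nu_1)+\sum_i\ln\frac{\nu_1}{\nu_2}(y_i)\le O^*(m^{-0.275})+C\Lambda_0^2e^{-c\sqrt\ell}.$$

The right side is negligible, so (22) holds in this case.

*Step 5: the case $D(\psi\|\tilde\psi)>m^{-0.85}$.* Let $L_{\rm in}$ be the likelihood ratio of the whole input Poisson process under $\tilde\theta$ against $\theta$. Let $L_{\rm out}$ be the likelihood ratio of the intensities $\mu\tilde f$ and $\mu f$ on $[0,\ell^2]$, evaluated at the output configuration.

On success, both configurations are ordinary. Sum Lemma 4.5(c) over the blocks of mass at least $\Lambda_0$. The other blocks contribute $O^*(\Lambda_0^2)$ to (18), and the region $|x|>\ell^2$ contributes a negligible amount. Thus

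$$\ln L_{\rm in}\le-(1-\ell^{-2})ND(\psi\|\tilde\psi)+m^{0.145},$$

$$\ln L_{\rm out}\ge-(1+\ell^{-2})\frac\mu2D(f\|\tilde f)-m^{0.145}.$$

Since $r\le\kappa(\theta)$, we have $ND(\psi\|\tilde\psi)\ge(1+1/\ell)\frac\mu2D(f\|\tilde f)$. Also $ND(\psi\|\tilde\psi)\ge m^{0.15}$. Hence $L_{\rm in}\le L_{\rm out}$ on success.

For any set $\mathcal Y$ of output configurations, it follows that

$$\mathbf P_{\tilde\theta}\{\text{success},\mathcal Y\}=\mathbf E_\theta[L_{\rm in};\text{success},\mathcal Y]\le\mathbf E_\theta[L_{\rm out};\text{success},\mathcal Y].$$

Apply Step 4 to the pair $(\theta,\theta)$. This gives (22) with $A=\mu$.

*Step 6: the probability of success.* Suppose that the pilot is accurate. Lemma 4.3, used with $s=3$, gives $D(\psi\|\tilde\psi)\lesssim m^{-6/7}$. By (12), the functions $u$ and $U$ are $O^*(\Lambda^{-3/7})$ on the output and input blocks where a set $E(\nu,\Lambda)$ is checked. The remaining blocks have expected counts $O^*(\Lambda_0)$. So Step 4 applies, all heavy blocks are near, and $|\bar v|\lesssim m^{-3/7}$.

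By Lemma 4.5(a) and the Markov and Chebyshev inequalities, the input checks fail with negligible probability. Each of $\Gamma_b,\Gamma_{b'}$ has total mass $1+\text{negligible}$. Therefore, by Lemma 4.5(a),(b), the working input is within negligible total variation of $G_b$, and the heavy target is within negligible total variation of $G_{b'}$. By (21), the heavy output is within negligible total variation of its target.

Under this target, the sets $E$ fail with negligible probability. The number of points is Poisson with mean $m(1+1/\ell)(1+O^*(m^{-0.4}))$, so it is less than $m$ with negligible probability. The light output has mean count $O^*(\Lambda_0)$, so it exceeds $\Lambda_0^2$ with negligible probability. This completes (a). □

It remains to make the trial exact. Keep a successful output only with probability $(1-\varepsilon_m)/(1+\varepsilon_m)$, and otherwise declare a failure. Write $\theta$ again for the true parameter. Let $k_\theta$ be the resulting sub-density and $q_\theta$ the probability of failure. Then

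$$k_\theta\le(1-\varepsilon_m)f^{\otimes m},\qquad\varepsilon_m\le q_\theta\le3\varepsilon_m.$$

The density

$$R_\theta=(f^{\otimes m}-k_\theta)/q_\theta$$

lies between $f^{\otimes m}/3$ and $f^{\otimes m}/\varepsilon_m$.

A successful trial reads boundedly many observations from a fixed compact set. By (12), their likelihood ratio for two parameters differs from 1 by at most $C_md(\psi,\tilde\psi)^{2\gamma}$. Hence

$$|k_{\tilde\theta}-k_\theta|\le C_m\,d(\psi,\tilde\psi)^{2\gamma}k_\theta.$$

Together with (4) and (12), this shows that $R_\theta$ satisfies the hypotheses of Lemma 4.4, with constants depending on $m$. After a failure, apply that lemma to fresh observations. The batch then has density exactly $k_\theta+q_\theta R_\theta=f^{\otimes m}$.

Run such batches one after another on fresh observations, with sizes $m_j=\lceil e^{\sqrt j}\rceil$, starting from a large $j$. The batches are independent, so this is a purifier. It satisfies (3) by Lemma 4.4.

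Since $\ln m_j\sim\sqrt j$ and $\varepsilon_m$ is negligible, $\sum_j\varepsilon_{m_j}<\infty$. By the Borel–Cantelli lemma, almost surely all but finitely many batches succeed. They use at most $Cm_j$ observations each, and $m_j/\kappa(\theta)+o(m_j)$ if $\theta$ is inner. Finally, $m_j/\sum_{i\le j}m_i\to0$, so the same rates hold for indices inside the batches. This proves Theorem 3.3(a). □
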